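# One Coin Suffices: A Direct Proof of the Graphical Criterion for Causal Interpretability

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor built on human-readable features invites counterfactual questions, but the data need not determine their answers. Hwang, Pan and Bareinboim showed that the answers are determined exactly when every feature used for prediction is either intervened on or a non-descendant of the intervention. Their proof goes through do-calculus and the completeness theory of counterfactual identification. In this work, we prove the criterion from the definitions. Sufficiency is a substitution. For necessity, we write down one model, on an arbitrary causal graph, in which the data are independent of a hidden coin and the counterfactual prediction for one image equals that coin. Changing the bias of the coin changes the answer and leaves the data alone. The same model also gives an exact criterion for each fixed classifier.

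## 1 Introduction

A natural way to understand a prediction is to ask how it would have changed had the input been different. Concept-based models [6] make such questions easy to pose, since they predict from features such as "smiling" rather than from pixels. Answering is harder, because features act on one another. Making a face smile may also raise its cheekbones, and population data do not say whether this would happen to a particular face.

Hwang, Pan and Bareinboim [5] call a class of models *causally interpretable* if members that agree on the data also agree on the counterfactual. Their main theorem characterizes the feature sets with this property. Its proof factorizes the query using do-calculus and then invokes two results of Correa, Lee and Bareinboim [3]: an inconsistent counterfactual factor is not identifiable, and this failure survives summation. The earlier theory of Shpitser and Pearl [10] has a similar shape. It starts from small counterexamples [1], extends them through the graph, and then passes to conditional queries. We know of no proof of the criterion that avoids such machinery.

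The small counterexamples themselves are elementary. Let $S$ and $U$ be independent fair bits. The mechanisms $C\gets U$ and $C\gets U\oplus S$ produce the same data, yet flipping $S$ never changes $C$ in the first and always changes it in the second. Up to relabeling, this is an example of Pearl [9, §1.4.4]. One-parameter families of such two-variable models appear in [4], a version for images in [8, Ex. 3.5], and parity models with confounding in [10, Lemma 8]. On the positive side, the invariance of non-descendants is standard, and Kusner et al. [7, Lemma 1] used it to design predictors.

We borrow these ideas and add a choice of mechanism that handles every graph at once: *each feature shifts its noise by one if any of its parents is nonzero*. Uniform noise hides the shifts from the data. For an individual whose features are all zero, however, the noise is zero too, and an intervention switches on exactly its descendants. The counterfactual can then be read off, with no factorization and no sum to control. Our contributions are the following.

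- (Section 2) We state the setting, including a positivity convention that [5] uses tacitly and without which the criterion is false (Example 1).
- (Section 3) We give a short proof of the criterion (Theorem 1) that uses no external result. It covers all latent causal graphs, with or without confounding, and all finite feature domains. We then refine the criterion to a fixed classifier (Theorem 2).

**Preliminary.** Capital letters are variables, lower-case letters are values, and bold letters are sets. We write $\mathbf v\cap\mathbf T$ for the restriction of $\mathbf v$ to $\mathbf T$, and $\mathbf v\setminus\mathbf T$ for the remaining coordinates.

A structural causal model (SCM) [2, 9] draws exogenous variables $\mathbf U$ and computes each $V_i\in\mathbf V$ from its parents and part of $\mathbf U$. Its diagram is acyclic. It has an arrow from each parent to its child, and a bidirected edge between variables whose exogenous inputs are shared or dependent. The counterfactual $A_{\mathbf w'}$ is the value of $A$, for the same $\mathbf U$, once the equations of $\mathbf W$ are replaced by the constants $\mathbf w'$. The set $De(\mathbf W)$ consists of $\mathbf W$ and its descendants in $\mathbf V$, and $ND(\mathbf W)=\mathbf V\setminus De(\mathbf W)$.

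**Definition 1 (Augmented SCM [5, 8]).** An augmented SCM (ASCM) extends a generative SCM $\mathcal M_0$ on features $\mathbf V$ by an image $\mathbf X\gets f_{\mathbf X}(\mathbf V,\mathbf U_{\mathbf X})$ and a prediction $\widehat Y$. The prediction is a function $f_{\widehat Y}$ of some of the variables $\mathbf V,\mathbf X$. The noise $\mathbf U_{\mathbf X}$ may overlap with, or depend on, that of $\mathcal M_0$. The diagram of $\mathcal M_0$ is called the *latent causal graph*.

As in [3, 8], features have finite domains. Every variable has at least two possible values. The complete proofs are in Appendix A.1.

## 2 Causal Interpretability – The Setting

Fix a latent causal graph $\mathcal G$. Let $\Omega$ be the set of ASCMs that have this graph and satisfy $P(\mathbf v)>0$ for all $\mathbf v$.

**Definition 2 (Causal Interpretability [5]).** A class $\Omega'\subseteq\Omega$ is *causally interpretable* w.r.t. a query $Q$ if any two of its members with the same distribution $P(\mathbf V,\mathbf X,\widehat Y)$ give the same value of $Q$.

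For $\mathbf W\subseteq\mathbf V$, the query $Q(\mathbf W)$ is the family of distributions $P(\widehat Y_{\mathbf w'}\mid\mathbf X)$, indexed by the values $\mathbf w'$ of $\mathbf W$.

Positivity is not stated in [5], but the proof there uses it when it conditions on the intervened feature values. Some assumption of this kind is unavoidable.

**Example 1 (Unseen values).** Let $S\in\{0,1,2\}$ be the only feature. Let it be uniform on $\{0,1\}$, and let $\mathbf X=S$. The classifiers $\mathbf 1[S=1]$ and $\mathbf 1[S\ge1]$ generate the same data and read only $S$. They nevertheless disagree when $S$ is set to $2$. $\blacksquare$

The next example shows how a descendant obstructs interpretability even when all values are seen. It is a special case of our construction.

**Example 2 (A hidden coin).** Consider gender $F$, smiling $S$ and high cheekbones $C$, with the graph $F\leftrightarrow S\to C$ of [5]. Take fair bits $U_F,U_S,U_C,L$ and a coin $B$ with $P(B=1)=p$, all independent. Set

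$$
F\gets U_F\oplus L,\qquad S\gets U_S\oplus L,\qquad C\gets U_C\oplus(B\wedge S).
$$

Let $\mathbf X=(F,S,C)$ and $\widehat Y=\mathbf 1[(F,S,C)=(0,1,1)]$. The features are uniform whichever way the coin lands, so the data say nothing about $p$.

Now take the image $(0,0,0)$. It forces $U_C=0$, so making this person smile gives the features $(0,1,B)$. Hence $P(\widehat Y_{S=1}=1\mid\mathbf X=(0,0,0))=p$. $\blacksquare$

## 3 A Direct Approach to the Graphical Criterion

### 3.1 Generalized Concept-based Models

**Definition 3 (Generalized Concept-based Prediction [5]).** For $\mathbf T\subseteq\mathbf V$, the class $\Omega_{\mathrm{GCP}(\mathbf T)}$ consists of the models in $\Omega$ whose classifier is a function of $\mathbf T$.

The following is the main theorem of [5].

**Theorem 1 (Graphical Criterion).** *For every $\mathcal G$ and all $\mathbf T,\mathbf W\subseteq\mathbf V$, the class $\Omega_{\mathrm{GCP}(\mathbf T)}$ is causally interpretable w.r.t. $Q(\mathbf W)$ if and only if $\mathbf T\subseteq\mathbf W\cup ND(\mathbf W)$.*

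In words, each input of the classifier must be either set by the intervention or out of its reach. When this holds, the counterfactual prediction is obtained by substituting $\mathbf w'$ into the classifier. Averaging over the features given the image recovers the closed form of [5, Thm. 3]:

$$
P(\widehat Y_{\mathbf w'}\mid\mathbf x)=\sum_{\mathbf t}P(\widehat Y\mid\mathbf w'\cap\mathbf T,\ \mathbf t\setminus\mathbf W)\,P(\mathbf t\mid\mathbf x).
$$

When the condition fails, we attach the coin of Example 2 to any offending feature. For each $\mathbf w'$, this gives models with identical data whose answers fill the interval $[0,1]$.

### 3.2 From Architectures to Fixed Classifiers

Theorem 1 concerns all classifiers on $\mathbf T$ together, so a counterexample may choose its classifier. One might hope that a particular trained classifier could depend on a descendant and still be interpretable. The next result rules this out. A function *depends on* a variable if changing that variable alone can change its value.

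**Theorem 2 (Fixed Classifier).** *Fix a classifier $f$ on $\mathbf T$ and a value $\mathbf w'$. Put $\mathbf Z=\mathbf T\setminus\mathbf W$ and $h(\mathbf z)=f(\mathbf w'\cap\mathbf T,\mathbf z)$. The class of models in $\Omega_{\mathrm{GCP}(\mathbf T)}$ with classifier $f$ is causally interpretable w.r.t. $P(\widehat Y_{\mathbf w'}\mid\mathbf X)$ if and only if $h$ depends on no descendant of $\mathbf W$.*

## 4 Conclusion

We proved the graphical criterion for causal interpretability from the definitions. If the classifier reads no descendant outside the intervened set, the counterfactual is a substitution. If it reads one, the counterfactual can be made equal to a coin that the data never reveal. Appendix B discusses variants of the setting and the limits of the result.

## Appendix A: Proofs and Additional Examples

### A.1 Proofs

**Theorem 1 (restated).** *$\Omega_{\mathrm{GCP}(\mathbf T)}$ is causally interpretable w.r.t. $Q(\mathbf W)$ if and only if $\mathbf T\subseteq\mathbf W\cup ND(\mathbf W)$.*

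*Proof.* **Sufficiency.** The equations of $ND(\mathbf W)$ involve no feature outside $ND(\mathbf W)$, and the intervention replaces none of them. These features therefore keep their values, and

$$
\widehat Y_{\mathbf w'}=f_{\widehat Y}(\mathbf w'\cap\mathbf T,\ \mathbf T\setminus\mathbf W).\tag{1}
$$

The observed distribution determines $f_{\widehat Y}$, since $f_{\widehat Y}(\mathbf t)$ is the unique $\widehat y$ with $P(\mathbf t,\widehat y)>0$. By (1), it determines the joint distribution of $(\widehat Y_{\mathbf w'},\mathbf X)$, and hence the query.

**Necessity.** Suppose $D\in\mathbf T\setminus\mathbf W$ is a descendant of $\mathbf W$, and fix any $\mathbf w'$. Name the values of each $V_i$ as $0,\dots,k_i-1$ so that $\mathbf w'$ is all ones. Let $\mathbf v^*$ be $1$ on $De(\mathbf W)$ and $0$ elsewhere.

Take the following exogenous variables, all independent:

- a uniform $U_i\in\{0,\dots,k_i-1\}$ for each feature;
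- a fair bit $L_e$ for each bidirected edge $e$ of $\mathcal G$;
- a coin $B\in\{0,1\}$ with $P(B=1)=p$.

Write $N_i=U_i+\sum_{e\ni V_i}L_e \pmod{k_i}$. Put $B_i=B$ if $V_i$ is the feature $D$, and $B_i=1$ otherwise. Define the model $\mathcal M^p$ by

$$
\begin{aligned}
V_i&\gets N_i+B_i\cdot\mathbf 1[\text{some parent of }V_i\text{ in }\mathcal G\text{ is nonzero}]\pmod{k_i},\\
\mathbf X&\gets g(\mathbf V),\\
\widehat Y&\gets\mathbf 1[\mathbf T=\mathbf v^*\cap\mathbf T].
\end{aligned}\tag{2}
$$

Here $g$ is any map that takes the value $\mathbf x_0=g(\mathbf 0)$ only at $\mathbf 0$. Each feature reads exactly its parents, and only the $L_e$ are shared, so the latent causal graph is $\mathcal G$.

*Step 1: the data do not depend on $p$.* Fix $B$ and all the $L_e$. The map $(U_i)_i\mapsto\mathbf V$ is then a bijection, because (2) can be solved for each $U_i$ by subtraction. So $\mathbf V$ is uniform and independent of $(B,(L_e)_e)$. In particular, $\mathcal M^p\in\Omega_{\mathrm{GCP}(\mathbf T)}$. Since $\mathbf X$ and $\widehat Y$ are fixed functions of $\mathbf V$, the observed distribution is the same for all $p$.

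*Step 2: the answer is $p$.* Suppose $\mathbf X=\mathbf x_0$. Then $\mathbf V=\mathbf 0$, so (2) forces $N_i=0$ for all $i$. After the intervention, the features in $\mathbf W$ equal $1$ and the others obey

$$
V_i=B_i\cdot\mathbf 1[\text{some parent of }V_i\text{ is nonzero}].
$$

If $B=1$, the value $1$ spreads from $\mathbf W$ along all directed paths and nowhere else, so $\mathbf V_{\mathbf w'}=\mathbf v^*$ and $\widehat Y_{\mathbf w'}=1$. If $B=0$, then $D_{\mathbf w'}=0$ whereas $\mathbf v^*$ has $D=1$, so $\widehat Y_{\mathbf w'}=0$. Thus $\widehat Y_{\mathbf w'}=B$. By the independence in Step 1,

$$
P(\widehat Y_{\mathbf w'}=1\mid\mathbf x_0)=P(B=1\mid\mathbf V=\mathbf 0)=p.
$$

So $\mathcal M^{1/2}$ and $\mathcal M^{1}$ agree on the data and disagree on the query. $\square$

**Theorem 2 (restated).** *The class with fixed classifier $f$ is causally interpretable w.r.t. $P(\widehat Y_{\mathbf w'}\mid\mathbf X)$ if and only if $h=f(\mathbf w'\cap\mathbf T,\cdot)$ depends on no descendant of $\mathbf W$.*

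*Proof.* We always have $\widehat Y_{\mathbf w'}=h(\mathbf Z_{\mathbf w'})$. If $h$ depends on no descendant, this equals $h(\mathbf Z)$, a known function of observed variables.

Otherwise, fix a topological order, and let $D$ be the last descendant on which $h$ depends. Choose $\mathbf z^1,\mathbf z^0$ that differ only at $D$ and satisfy $h(\mathbf z^1)\ne h(\mathbf z^0)$. Name the values so that $\mathbf w'$ is all ones, $\mathbf z^1=\mathbf v^*\cap\mathbf Z$, and $\mathbf z^0$ has $D=0$. Use the model (2) with classifier $f$. Step 1 is unchanged.

Suppose $\mathbf X=\mathbf x_0$. If $B=1$, Step 2 gives $\mathbf Z_{\mathbf w'}=\mathbf z^1$. Changing $B$ to $0$ sets $D_{\mathbf w'}=0$. Beyond that, it can affect only descendants later than $D$, which $h$ ignores. Hence $\widehat Y_{\mathbf w'}=h(\mathbf z^B)$, and $P(\widehat Y_{\mathbf w'}=h(\mathbf z^1)\mid\mathbf x_0)=p$. $\square$

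### A.2 Additional Examples

The notation of [5] describes $\Omega$ as the ASCMs "over $\mathcal M_0$". The proof and Example 4 there fix only the graph and let the mechanisms vary, and we have done the same. The next example shows what happens if the mechanisms are fixed too.

**Example 3 (A fixed generative model).** The criterion cannot hold for each $\mathcal M_0$ separately. In Example 2 with $p=1$, we have $C_{S=s'}=C\oplus S\oplus s'$. Over this generative model, the data determine $Q(\{S\})$ even for classifiers that read $C$.

Our counterexample can nevertheless be realized over a single $\mathcal M_0$, for any $\mathcal G,\mathbf T,\mathbf W$ that violate the criterion. Take $p=1/2$ in (2). For $\theta\in\{0,1\}$, let $\mathbf X\gets g(\mathbf V,B\oplus\theta)$, where $g$ equals $\mathbf x_0$ exactly at the all-zero input. The pair $(\mathbf V,B\oplus\theta)$ is uniform for both values of $\theta$, so the data agree. The image $\mathbf x_0$ forces $\mathbf V=\mathbf 0$ and $B=\theta$, so the answer is $\theta$ by Step 2. $\blacksquare$

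## Appendix B: Additional Discussions and Limitations

**The counterexamples use every edge.** For $p>0$, each feature in (2) really depends on each of its parents, as one sees by setting the other parents to zero and $B=1$. It also depends on each incident $L_e$, and the classifier depends on every member of $\mathbf T$. If the image space is large enough, $g$ can be injective, as [8] requires.

**Confounded images.** The diagram in the proof of [5] has an edge $V_i\leftrightarrow\mathbf X$ for every $i$. Definition 1 allows these edges but does not require them. To realize them, give each a fair bit $L_e$ that enters both $N_i$ and $g$, with $g=\mathbf x_0$ exactly when all its inputs are zero. By Step 1, the pair $(\mathbf V,(L_e)_e)$ is uniform and independent of $B$, so the data still do not depend on $p$. The image $\mathbf x_0$ still forces $\mathbf V=\mathbf 0$, so the answer is still $p$.

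**Experiments do not help.** After any intervention on features, the bijection of Step 1 applies to the remaining features. The models $\mathcal M^p$ therefore agree on all interventional distributions as well.

**Limitations.** Like the theorem of [5], both results concern classes of models. When the criterion fails, some positive observed distribution leaves the query undetermined. We do not claim that every observed distribution does. We also do not treat continuous features, for which positivity would have to be replaced by an overlap condition.
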